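# Differentially Private Learning of Heavy-Tailed Location Families: Chained Packings and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to learn an unknown shift of a known unimodal density, in total variation distance, under $(\epsilon,\delta)$-differential privacy. After a logarithm, this includes the exponential distributions studied by Mahpud and Sheffet, who asked for the precise tradeoffs for other heavy-tailed laws. For every unimodal density and all $0\le\delta<\epsilon\le1$, we give an explicit threshold that equals the sample complexity up to a factor $1\pm\eta$ and an additive remainder. The remainder depends on $\eta$, $\epsilon$, the accuracy and the confidence, but not on the density, the parameter range or $\delta$.

Our lower bound applies group privacy along a tree of nested packings, and it can be twice the one-step packing bound. The matching learner is an exponential mechanism that avoids the usual loss of a factor of two. At fixed accuracy, confidence and $\epsilon$, we obtain the exact leading constant for shifted Pareto, Student, symmetric stable, lognormal and Weibull laws as their tails become heavy. The threshold also shows that the lower bound stated by Mahpud and Sheffet for exponential distributions does not hold.

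## 1 Introduction

Heavy-tailed laws are standard models for incomes, insurance losses, file sizes and failure times. The Pareto, Student, stable, lognormal and Weibull families each have an index that controls how many orders of magnitude a typical sample spans. Without privacy, this index is no obstacle to learning a location parameter. For any unimodal density, $O(1/\alpha^2)$ samples determine its shift to total variation distance $\alpha$.

Such data are often personal, so one would like to learn from them under *differential privacy* (DP) (Dwork et al., 2006). Mahpud and Sheffet (2025) study this problem for $\mathrm{Exp}(\lambda)$ with $\lambda\in[\lambda_{\min},\lambda_{\max}]$. They give a quantile-based learner, state a lower bound of order $\frac1{\alpha\epsilon}\ln\ln(\lambda_{\max}/\lambda_{\min})$ for pure DP, and use approximate DP to dispense with the range. They close by asking for the precise tradeoffs for other heavy-tailed distributions.

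Our work builds on general tools for private estimation. Packing lower bounds go back to Hardt and Talwar (2010), and Karwa and Vadhan (2018) adapted them to i.i.d. samples by coupling. General upper bounds come from private hypothesis selection (Bun et al., 2019; Aden-Ali et al., 2021), and from exponential mechanisms analyzed by counting the candidates at each distance from the data (Asi and Duchi, 2020; Hopkins et al., 2023; Asi et al., 2023). These tools often give the right order of magnitude, but they lose constant factors in the sample size and usually in the accuracy. McMillan et al. (2022) obtain locally minimax rates for one-parameter exponential families. Afzali et al. (2026) show that every learnable class is learnable under approximate DP, with a larger sample. The term $\ln(1/\delta)/\epsilon$ is additive for a Gaussian (Karwa and Vadhan, 2018), but is multiplied by $1/\alpha$ for Gaussian mixtures (Ashtiani et al., 2024). Exact thresholds are known for releasing a single histogram cell (Desfontaines et al., 2022). We know of no earlier sharp threshold that covers all unimodal location families, or the heavy-tailed examples above.

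Our goal is one formula for all of these families. Let $\Delta$ be the shift that moves the density by $\alpha$ in total variation, and let $q(u)$ be the distance produced by the shift $\Delta e^u$. Follow the quantity
$$
n\epsilon\,q(u)-u
$$
as $u$ grows from $0$. Up to a factor $1\pm\eta$ and an additive remainder, we prove that $n$ samples suffice exactly when this quantity *stays nonnegative until either it reaches $\ln(\epsilon/\delta)$ or $\Delta e^u$ reaches the length of the parameter range*.

Section 3 gives the learner. It is an exponential mechanism (McSherry and Talwar, 2007) with a minimum-distance score and, when needed, a restricted support, as in Brown et al. (2021). Its penalty has two slopes, which keeps the normalizing constant almost independent of any one record.

Section 4 evaluates the threshold. For a fixed density, the cost of a large range is not multiplied by $1/\alpha$, contrary to the bound stated by Mahpud and Sheffet. Heavy tails can bring that factor back. For shifts of a Pareto law of small index $a$, with no bound on the shift, the sample complexity is asymptotic to $\ln(1/\delta)/(\alpha\epsilon)$ until $a\ln(1/\delta)$ passes $\alpha/(1-\alpha)$.

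Section 5 proves the lower bound. Instead of moving from one hypothesis to another in a single step, we erase the sample one scale at a time and merge the output events as we go. The additive $\delta$ is then paid once per merged event, rather than once per hypothesis. Finally, Section 6 treats unknown shapes.

Our contributions, all for $0\le\delta<\epsilon\le1$, are as follows.

- We give matching upper and lower bounds for every unimodal location family, up to a factor $1\pm\eta$ and a remainder independent of the density, the range and $\delta$.
- We introduce a chained packing argument. It gives a strong converse, and it extends to learners that output arbitrary distributions.
- We compute the leading constant for five classical families as the index tends to zero, with accuracy, confidence and $\epsilon$ fixed.
- We show that the approximate-DP constant for Pareto laws is unchanged when the index and scale are also unknown, within wide bounds.

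These results identify the leading constant only when the threshold dominates the remainder. They concern sample size, and we make no claim about running time.

## 2 Preliminaries

Throughout, $0<\epsilon\le1$, $0\le\delta<\epsilon$, $0<\alpha<1$, $0<\beta<\frac12$ and $0<\eta\le\frac12$. The letter $C$ denotes a sufficiently large universal constant.

### 2.1 Differential Privacy

**Definition 2.1 (Differential Privacy).** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if
$$
\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]+\delta
$$
for every event $E$ and all datasets $X,X'$ of size $n$ that differ in one record. The case $\delta=0$ is called *pure*.

Iterating the definition and using $e^\epsilon-1\ge\epsilon$ gives the following.

**Lemma 2.2 (Group Privacy).** If $X$ and $X'$ differ in at most $k$ records, then
$$
\Pr[\mathcal M(X)\in E]\le e^{k\epsilon}\big(\Pr[\mathcal M(X')\in E]+\delta/\epsilon\big).
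$$

### 2.2 Probabilistic Background

We write $\mathrm{TV}(P,P')=\sup_E|P(E)-P'(E)|$. Intervals may be empty or unbounded.

**Lemma 2.3 (DKW Inequality; Massart, 1990).** If $\hat P$ is the empirical measure of $n$ independent samples from $P$, then
$$
\Pr\Big[\sup_{A\text{ interval}}|\hat P(A)-P(A)|>z\Big]\le2e^{-nz^2/2}.
$$

**Lemma 2.4 (Maximal Chernoff Bound).** Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and let $N(p)=|\{i:U_i\le p\}|$. For $\alpha\le p_1\le\dots\le p_J\le1$ and $0<\kappa<1$,
$$
\Pr[\exists j:\ N(p_j)>(1+\kappa)np_j]\le e^{-\kappa^2n\alpha/3}.
$$

The proof is in Appendix A.

### 2.3 Unimodal Location Families

Let $f$ be a known density on $\mathbb R$ that is nondecreasing up to a mode $\xi$ and nonincreasing after it. We allow $f(\xi)=\infty$. Let $P_\theta$ have density $f(\cdot-\theta)$. The *concentration function* of $f$ is
$$
Q(t)=\sup_xP_0([x,x+t]).
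$$
The next fact is classical, and Appendix A includes a proof.

**Fact 2.5.** Let $\theta<\theta'$.

1. $Q$ is continuous, concave and nondecreasing, with $Q(0)=0$ and $Q(\infty)=1$.
2. $\mathrm{TV}(P_\theta,P_{\theta'})=Q(\theta'-\theta)$. This equals $P_\theta((-\infty,x])-P_{\theta'}((-\infty,x])$ for some $x\in[\xi+\theta,\xi+\theta']$.
3. The lower envelope $\min_{\theta\le\vartheta\le\theta'}f(\cdot-\vartheta)$ equals $\min\{f(\cdot-\theta),f(\cdot-\theta')\}$ and has integral $1-Q(\theta'-\theta)$.

The unknown $\theta$ lies in $\Theta=[0,B]$, where $B=\infty$ stands for $\Theta=\mathbb R$. Define $\Delta$ by $Q(\Delta)=\alpha$, and assume $B\ge\Delta$. A learner *succeeds* if its output $\tilde\theta$ satisfies $\mathrm{TV}(P_{\tilde\theta},P_\theta)\le\alpha$, or equivalently $|\tilde\theta-\theta|\le\Delta$. Let $n^*$ be the least sample size at which some $(\epsilon,\delta)$-DP learner succeeds with probability at least $1-\beta$ for every $\theta\in\Theta$.

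*Remark.* If $X\sim\mathrm{Exp}(\lambda)$, then $\ln X$ has density $f(\cdot+\ln\lambda)$, where $f(y)=e^{y-e^y}$. Learning an exponential distribution is therefore the special case with this $f$ and $B=\ln(\lambda_{\max}/\lambda_{\min})$.

### 2.4 The Threshold

Put
$$
q(u)=Q(\Delta e^u)\quad(u\ge0),\qquad L=\ln(B/\Delta),\qquad D=\ln(\epsilon/\delta).
$$
The function $q$ is nondecreasing, with $q(0)=\alpha$ and limit $1$. We assume that $L$ or $D$ is finite.

**Definition 2.6 (Threshold).** A number $s>0$ is *sufficient* if there is a finite $v\in[0,L]$, called a *witness*, such that
$$
sq(u)\ge u\ \text{ for all }u\in[0,v],\qquad\text{and either }\ v=L\ \text{ or }\ sq(v)\ge v+D.
$$
The *threshold* $s^*$ is the infimum of the sufficient numbers.

Every $s>s^*$ is sufficient. Explicitly,
$$
s^*=\min\left\{\sup_{0\le u\le L}\frac u{q(u)},\ \ \inf_{0\le v\le L}\max\Big\{\frac{v+D}{q(v)},\ \max_{0\le u\le v}\frac u{q(u)}\Big\}\right\}.\tag{1}
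$$
In particular, $\min\{L,D\}\le s^*\le\min\{L,D\}/\alpha$. Our remainder term is
$$
n_0=\frac1{\eta^2}\left(\frac{\ln(2/\beta)}{\alpha^2}+\frac{\ln(2/(\eta\beta))}{\alpha\epsilon}\right).
$$

## 3 Differentially Private Algorithm for Unimodal Location Families

### 3.1 Counting the Shifts That Fit a Dataset

For a probability measure $\mu$, define the discrepancy
$$
d_\mu(\theta)=\sup_{A\text{ interval}}\big(P_\theta(A)-\mu(A)\big).
$$
The triangle inequality would control the shifts with discrepancy below $Q(t)/2$. Unimodality lets us go almost up to $Q(t)$.

**Lemma 3.1.** Let $t>0$ and $0<\kappa<1$. For every $\mu$, at most $1/\kappa$ parameters with pairwise distances at least $t$ can satisfy $d_\mu(\theta)\le(1-\kappa)Q(t)$.

*Proof.* Let $\theta_1<\dots<\theta_m$ be such parameters. Let $x_i$ be the point given by Fact 2.5(2) for the pair $\theta_i,\theta_{i+1}$. Then $x_1\le\dots\le x_{m-1}$, so these points cut the line into consecutive intervals $A_1,\dots,A_m$. Regrouping the terms by cut point,
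$$
\sum_{i=1}^mP_{\theta_i}(A_i)=1+\sum_{i<m}Q(\theta_{i+1}-\theta_i)\ge1+(m-1)Q(t).
$$
Since $\sum_i\mu(A_i)=1$, we get $m(1-\kappa)Q(t)\ge(m-1)Q(t)$. Hence $m\le1/\kappa$. ∎

A *cell* is an interval $[k\Delta,(k+1)\Delta)$, with $k\in\mathbb Z$, that meets $\Theta$. For a dataset $X$ with empirical measure $\hat P$, let $d_X(I)=\inf_{\theta\in I}d_{\hat P}(\theta)$. Changing one record changes $d_X(I)$ by at most $1/n$.

Take a maximal separated set in Lemma 3.1, with $t=\Delta e^u$. It shows that the parameters with discrepancy at most $(1-\kappa)q(u)$ are covered by at most $1/\kappa$ intervals of length $2t$. Each of these meets at most $2e^u+2\le4e^u$ cells. So for **every** dataset and every $u\ge0$,
$$
\big|\{I:\ d_X(I)<(1-\kappa)q(u)\}\big|\le4e^u/\kappa.\tag{2}
$$

### 3.2 An Exponential Mechanism with Two Slopes

Set $\kappa=\eta/20$, $\gamma=\kappa\alpha$ and $\tau=\kappa n\epsilon\gamma$. In this section we assume
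$$
n\epsilon\ge(1+\eta)s^*,\qquad\tau\ge12\ln\frac2{\kappa\beta},\qquad n\gamma^2\ge128\ln\frac4\beta.\tag{3}
$$
Then $s=(1-8\kappa)n\epsilon$ exceeds $s^*$, so it has a witness $v$. Define the penalty
$$
\psi(z)=\begin{cases}\kappa n\epsilon z,&z\le\gamma,\\ \tau+(1-4\kappa)n\epsilon(z-\gamma),&z\ge\gamma.\end{cases}
$$

> **Algorithm 1: Private Location Learning with Two Slopes**
>
> **Input:** a dataset $X$, the density $f$, the range $\Theta$, and parameters satisfying (3).
> **Output:** an estimate $\tilde\theta$, or $\perp$.
>
> 1. Set $\omega=0$ if $v=L$. Otherwise set $\omega=e^{-\psi((1-2\kappa)q(v))}$.
> 2. Give each cell $I$ the weight $w_X(I)=\max\{e^{-\psi(d_X(I))}-\omega,\ 0\}$.
> 3. Give $\perp$ the weight $w_\perp=e^{-\tau/2}$.
> 4. Draw an outcome with probability proportional to its weight. Return $\perp$ or the midpoint of the chosen cell.

Call a cell *steep for $X$* if $d_X(I)>\gamma-1/n$. The steep cells carry little weight on every dataset.

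**Lemma 3.2 (Weights in Algorithm 1).** For every $X$, the number $m_X$ of cells with positive weight is finite, and
$$
\sum_{I\text{ steep for }X}w_X(I)\le\kappa w_\perp,\qquad\omega\,m_X\le\tfrac12\kappa\,w_\perp e^{-D}.
$$

The proof is in Appendix A.

**Lemma 3.3 (Privacy of Algorithm 1).** Under (3), Algorithm 1 is $(\epsilon,\delta)$-DP.

*Proof.* Let $X,X'$ be neighbors, with total weights $Z,Z'\ge w_\perp$. The function $\psi$ is $(1-4\kappa)n\epsilon$-Lipschitz. So whenever $w_X(I)>0$,
$$
w_X(I)+\omega\le e^{(1-4\kappa)\epsilon}\big(w_{X'}(I)+\omega\big).
$$
Since $e^\epsilon-1\le2\epsilon$, every cell satisfies
$$
w_X(I)\le e^{(1-4\kappa)\epsilon}w_{X'}(I)+2\epsilon\omega\,\mathbf 1[w_X(I)>0].\tag{4}
$$
If $I$ is not steep for $X'$, both discrepancies are at most $\gamma$, and (4) holds with the factor $e^{\kappa\epsilon}$ instead. Summing over outcomes and applying Lemma 3.2,
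$$
Z\le e^{\kappa\epsilon}Z'+2\epsilon\!\!\sum_{I\text{ steep for }X'}\!\!w_{X'}(I)+2\epsilon\omega m_X\le(e^{\kappa\epsilon}+3\kappa\epsilon)Z'\le e^{4\kappa\epsilon}Z'.
$$
By symmetry, $Z'\le e^{4\kappa\epsilon}Z$. Now sum (4) over a set $E$ of outcomes, noting that $w_\perp$ does not depend on the data:
$$
\Pr[\mathcal M(X)\in E]\le e^{(1-4\kappa)\epsilon}\frac{Z'}Z\Pr[\mathcal M(X')\in E]+\frac{\kappa\epsilon e^{-D}w_\perp}Z\le e^\epsilon\Pr[\mathcal M(X')\in E]+\delta.\qquad∎
$$

**Lemma 3.4 (Utility of Algorithm 1).** Assume (3). Let the records be i.i.d. from $P$, where $\mathrm{TV}(P,P_\theta)\le\gamma/8$ for some $\theta\in\Theta$. With probability at least $1-\beta$, the algorithm chooses a cell containing a point $\theta'$ with $d_P(\theta')\le9\gamma/8$, and $|\tilde\theta-\theta|\le\Delta$.

*Proof.* By Lemma 2.3, with probability at least $1-\beta/2$ we have $|\hat P(A)-P(A)|\le\gamma/8$ for all intervals $A$. Condition on such a dataset.

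The cell containing $\theta$ has discrepancy at most $\gamma/4$. Since $\omega\le e^{-\tau}$, its weight is at least $\frac12e^{-\tau/4}$. By Lemma 3.2, the steep cells and $\perp$ together have weight at most $2e^{-\tau/2}$. They are therefore chosen with probability at most $4e^{-\tau/4}\le\beta/2$.

Any other cell contains a point $\theta'$ with $d_{\hat P}(\theta')\le\gamma$, and hence $d_P(\theta')\le9\gamma/8$. By Fact 2.5,
$$
Q(|\theta-\theta'|)=d_{P_\theta}(\theta')\le5\gamma/4<\alpha/2\le Q(\Delta/2).
$$
So $|\theta-\theta'|<\Delta/2$, and the midpoint of the cell is within $\Delta$ of $\theta$. ∎

**Theorem 3.5.** For every unimodal $f$, there is an $(\epsilon,\delta)$-DP learner that succeeds with probability at least $1-\beta$ for every $\theta\in\Theta$, provided
$$
n\ge\max\{(1+\eta)s^*/\epsilon,\ Cn_0\}.
$$

*Proof.* The hypothesis implies (3), so Lemmas 3.3 and 3.4 apply. ∎

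## 4 Applications to Heavy-Tailed Distributions

Theorem 3.5 and the lower bound of the next section (Theorem 5.2) together give, for every unimodal $f$,
$$
\Big|\,n^*-\frac{s^*}\epsilon\,\Big|\le\eta\,\frac{s^*}\epsilon+Cn_0.\tag{5}
$$
In this section $\alpha$, $\beta$ and $\epsilon$ are fixed. Then $n^*=(1+o(1))s^*/\epsilon$ whenever $s^*\to\infty$, however $f$, $B$ and $\delta$ vary.

We first keep the density fixed, for comparison.

**Corollary 4.1.** For a fixed unimodal $f$, we have $n^*=(1+o(1))\min\{L,D\}/\epsilon$ as $\min\{L,D\}\to\infty$.

*Proof.* We know that $s^*\ge\min\{L,D\}$. Choose $u_0$ with $q(u_0)\ge1-\eta$. Once $L\ge u_0$, the number
$$
\max\Big\{\frac{u_0}\alpha,\ \frac{\min\{L,D\}+u_0}{1-\eta}\Big\}
$$
is sufficient. A witness is $L$ if $L\le D$, and $u_0$ otherwise. Since $\eta$ is arbitrary, the claim follows. ∎

*Remark.* For exponential distributions under pure DP, this gives $(1+o(1))\ln\ln(\lambda_{\max}/\lambda_{\min})/\epsilon$ for each fixed $\alpha$. Lemma 5.2 of Mahpud and Sheffet (2025) asserts a further factor $c/\alpha$ with $c$ universal, so it fails for small $\alpha$. Its proof treats all pairs in the packing as being at distance $\alpha$, whereas most pairs are much farther apart.

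We now let the tails become heavy. Each law below is unimodal and has an index $a\in(0,1]$. As $a\to0$, the variable $a\ln|X|$ converges to a law with distribution function $G$. The last column refers to Theorem 4.2.

| Law of $X$ | $G(y)$ | $c_0(\alpha,b)$ as $\alpha\to0$ |
|---|---|---|
| Pareto, $\Pr[X>t]=(1+t)^{-a}$ | $1-e^{-y}$ for $y\ge0$ | $\to b/(1-e^{-b})$ |
| Student, $a$ degrees of freedom | $1-e^{-y}$ for $y\ge0$ | $\to b/(1-e^{-b})$ |
| Symmetric stable, $\mathbb Ee^{itX}=e^{-\lvert t\rvert^a}$ | $\exp(-e^{-y})$ | $\sim1/\big(e\alpha\ln(1/\alpha)\big)$ |
| Lognormal, $a\ln X\sim\mathcal N(0,1)$ | $\Phi(y)$ | $\sim1/\big(e\alpha\sqrt{2\ln(1/\alpha)}\big)$ |
| Weibull, $\Pr[X>t]=e^{-t^a}$ | $1-\exp(-e^y)$ | $\sim1/(e\alpha)$ |

**Theorem 4.2.** Let $f$ be the density of a law in the table, let $y_\alpha=G^{-1}(\alpha)$, and let $a\to0$ with $\alpha,\beta,\epsilon$ fixed.

1. *(Pure DP.)* If $\delta=0$ and $B=e^{b/a}$ for a fixed $b>y_\alpha$, then
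$$
n^*=\frac{c_0(\alpha,b)+o(1)}{a\epsilon},\qquad c_0(\alpha,b)=\max_{y_\alpha\le y\le b}\frac{y-y_\alpha}{G(y)}.
$$
For fixed $b$, the constant behaves as shown in the table.

2. *(Approximate DP, no range.)* If $B=\infty$ and $a\ln(1/\delta)\to x\in(0,\infty)$, then
$$
n^*=\frac{c_1(\alpha,x)+o(1)}{a\epsilon},
$$
where $c_1(\alpha,x)$ is the value of (1) for $q(u)=G(y_\alpha+u)$, $L=\infty$ and $D=x$.

3. *(Closed form.)* For the Pareto and Student laws, $c_1(\alpha,x)=x/\alpha$ if $x\le\alpha/(1-\alpha)$. Otherwise $c_1(\alpha,x)$ is the unique $c>1/(1-\alpha)$ with
$$
c-1-\ln\big((1-\alpha)c\big)=x.
$$

The proof is in Appendix A.

For example, take $b=0$ and $\alpha<1/e$. Under pure DP, a symmetric stable law needs order $1/a$ samples even when its center is known to lie in $[0,1]$. Without privacy, the number of samples needed is bounded independently of $a$.

## 5 Lower Bound for Location Learning via Chained Packings

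We first state the argument without reference to location families. Take a complete binary tree with leaves at level $0$ and root at level $J$. Suppose each node $I$ carries a measure $\mu_I$ on records and a set $E_I$ of outputs, such that:

- every $\mu_I$ at level $j$ has mass $1-r_j$, where $r_0=0$;
- $\mu_{I'}\le\mu_I$ whenever $I'$ is the parent of $I$;
- the set $E_{I'}$ of a parent is the disjoint union of the sets of its two children.

**Lemma 5.1 (Chained Packing).** Let $\mathcal M$ be $(\epsilon,\delta)$-DP, let $N(\cdot)$ be as in Lemma 2.4, and let $k_1,\dots,k_J$ be real numbers. Some leaf $I$ satisfies
$$
\Pr_{X\sim\mu_I^n}[\mathcal M(X)\in E_I]\le\Pr[\exists j:\ N(r_j)>k_j]+2^{-J}e^{\epsilon k_J}+\frac{2\delta}\epsilon\sum_{j=1}^J2^{-j}e^{\epsilon k_j}.
$$

*Proof.* Put $r_{J+1}=1$, and give the root a parent with the zero measure. For a node $I$ at level $j$ with parent $I'$, let
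$$
\nu_I=\frac{\mu_I-\mu_{I'}}{r_{j+1}-r_j}.
$$
This is a probability measure whenever the denominator is positive, and we use it only in that case.

Say that record $i$ has *type $j$* if $r_j<U_i\le r_{j+1}$. Condition on $U=(U_1,\dots,U_n)$ and write $N_j=N(r_j)$. For a node $I$ at level $j$, define a random dataset $X^I$ as follows.

- A record of type less than $j$ is set to a fixed dummy value.
- A record of type $l\ge j$ is drawn independently from $\nu_{I_l}$, where $I_l$ is the ancestor of $I$ at level $l$ and $I_j=I$.

If $I$ is a leaf, the measures along its path telescope. After averaging over $U$, the dataset $X^I$ therefore has law $\mu_I^n$.

Let $p_j$ be the average of $\Pr[\mathcal M(X^I)\in E_I\mid U]$ over the nodes at level $j$. Take a node $I$ at level $j-1$ with parent $I'$. The datasets $X^I$ and $X^{I'}$ can be coupled so that they differ only in the $N_j-N_{j-1}$ records of type $j-1$. By Lemma 2.2,
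$$
\Pr[\mathcal M(X^I)\in E_I\mid U]\le e^{\epsilon(N_j-N_{j-1})}\Big(\Pr[\mathcal M(X^{I'})\in E_I\mid U]+\frac\delta\epsilon\Big).
$$
The two children of $I'$ are compared with the same law, and their events partition $E_{I'}$. Averaging over $I$ gives
$$
p_{j-1}\le e^{\epsilon(N_j-N_{j-1})}\Big(\frac{p_j}2+\frac\delta\epsilon\Big).
$$
Multiply by $2^{-(j-1)}e^{\epsilon N_{j-1}}$ and sum over $j=1,\dots,J$. The sum telescopes. Since $N_0=0$ and $p_J\le1$,
$$
p_0\le2^{-J}e^{\epsilon N_J}+\frac{2\delta}\epsilon\sum_{j=1}^J2^{-j}e^{\epsilon N_j}.
$$
Use this when $N_j\le k_j$ for all $j$, and use $p_0\le1$ otherwise. Taking the expectation over $U$ bounds the average over the leaves, which proves the lemma. ∎

For a unimodal family, the lower envelopes of Fact 2.5 form such a tree. The total mass erased up to any node is exactly the distance between its two extreme leaves, so passing through the intermediate levels costs no extra records.

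**Theorem 5.2 (Lower Bound).** Let $f$ be unimodal and let $n\le(1-\eta)s^*/\epsilon$. For every $(\epsilon,\delta)$-DP learner, there is a $\theta\in\Theta$ at which it succeeds with probability at most
$$
\frac{60}\eta\,e^{-\eta\alpha s^*/8}+e^{-\eta^2\alpha s^*/(192\epsilon)}.
$$
In particular, this probability is at most $\beta$ if $s^*/\epsilon\ge Cn_0$.

*Proof.* The bound is trivial unless $\alpha s^*\ge8$, so assume this. A learner can ignore samples, so we may also take $n=\lfloor(1-\eta)s^*/\epsilon\rfloor\ge s^*/(4\epsilon)$. In this proof, put $\kappa=\eta/4$ and $s=(1-\eta/2)s^*$. Then $(1+\kappa)n\epsilon\le(1-\kappa)s$.

*The last scale.* The continuous function $sq(u)-u$ starts at $s\alpha>0$ and tends to $-\infty$. Let $v$ be its first zero. Since $s$ is not sufficient, we have $v\le L$, and the function stays below $D$ on $[0,v]$. Thus
$$
sq(v)=v\ge s\alpha,\qquad D>s\alpha,\qquad sq(u)<u+D\ \text{ for }0\le u\le v.\tag{6}
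$$
Let $u_j=\ln(3\cdot2^j)$, and let $J$ be the largest integer with $u_J\le v$. Since $v\ge6$, we have $J\ge1$.

*The tree.* The interval $[0,3\Delta2^J)$ lies in $\Theta$. Halve it $J$ times, and let the nodes be the resulting half-open intervals, with $E_I=I$. For a leaf $I$ with midpoint $\theta_I$, let $\mu_I=P_{\theta_I}$. A leaf has length $3\Delta$, so success at $\theta_I$ implies that the output lies in $E_I$.

For an inner node, let the density of $\mu_I$ be the pointwise minimum of the densities at the leaves below it. By Fact 2.5(3),
$$
r_j=Q\big(3\Delta(2^j-1)\big)\le q(u_j).
$$

*The three terms.* Apply Lemma 5.1 with $k_j=(1+\kappa)nq(u_j)$, so that $\epsilon k_j\le(1-\kappa)sq(u_j)$. By Lemma 2.4, the first term is at most
$$
e^{-\kappa^2n\alpha/3}\le e^{-\eta^2\alpha s^*/(192\epsilon)}.
$$
Since $2^{-J}\le6e^{-v}$, (6) bounds the second term by $6e^{-\kappa v}\le6e^{-\kappa s\alpha}$.

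The third term vanishes if $\delta=0$. Otherwise, by (6) and $2^{-j}=3e^{-u_j}$, it is at most
$$
6\sum_{j=1}^Je^{-D-u_j+(1-\kappa)(u_j+D)}\le6e^{-\kappa D}\sum_{j\ge1}2^{-\kappa j}\le\frac9\kappa\,e^{-\kappa s\alpha}.
$$
The last two terms add up to at most $\frac{15}\kappa e^{-\kappa s\alpha}\le\frac{60}\eta e^{-\eta\alpha s^*/8}$. ∎

Because the success probability is so small, the bound extends to learners that leave the family.

**Corollary 5.3.** Suppose $\alpha s^*\ge C\eta^{-2}\ln(1/\eta)$. Suppose that, for every $\theta\in\Theta$, an $(\epsilon,\delta)$-DP algorithm outputs with probability at least $\frac12$ a distribution within total variation distance $(1-\eta)\alpha$ of $P_\theta$. Then $n>(1-\eta)s^*/\epsilon$.

*Proof.* Given the output $\mu$, take a maximal $\Delta$-separated subset of $\{\theta':\mathrm{TV}(\mu,P_{\theta'})\le(1-\eta)\alpha\}$. By Lemma 3.1 it has at most $1/\eta$ points. Return a uniformly random one, or $\perp$ if there is none. This learner is private and succeeds with probability at least $\eta/2$, which exceeds the bound in Theorem 5.2. ∎

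*Remark (Comparison with one-step packing).* The usual argument takes about $e^u$ hypotheses within distance $q(u)$ of each other and applies group privacy once. With no loss in the coupling step, its leading term for $n\epsilon$ is
$$
\bar s=\sup_{0\le u\le L}\frac{\min\{u,D\}}{q(u)}.
$$
We have $\bar s\le s^*\le2\bar s$. Indeed, every sufficient $s$ satisfies $sq(u)\ge\min\{u,D\}$ on $[0,L]$, and every $s>2\bar s$ has the witness $\min\{L,D\}$.

The factor $2$ is attained in the limit by Pareto laws. In Theorem 4.2(2), take $\alpha=1-\sqrt e/2$ and $x=\frac12$. Then $as^*\to2$, while $a\bar s\to x/G(y_\alpha+x)=1$.

When $\epsilon\le\alpha$, we also get the order of $n^*$ without assuming that the threshold dominates the remainder.

**Corollary 5.4.** If $\epsilon\le\alpha$, $\beta\le\frac1{10}$, $\delta\le\beta\epsilon$ and $B\ge3\Delta$, then for every unimodal $f$, with universal constants,
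$$
n^*=\Theta\left(\sup_{0\le u\le L}\frac{\min\{u,D\}+\ln(1/\beta)}{\epsilon\,q(u)}\right).
$$

The proof is in Appendix A. The bound stated by Mahpud and Sheffet corresponds to taking the numerator at $u=L$ and the denominator at $u=0$. The correct bound takes both at the same scale.

## 6 Learning with an Unknown Index and Scale

Algorithm 1 is given the density $f$. It can instead be given a list of $K$ densities, at a cost of order $\ln K$ in the remainder only.

**Theorem 6.1.** Let $f_1,\dots,f_K$ be unimodal densities with thresholds $s_1^*,\dots,s_K^*$. Suppose the density $p$ of the data satisfies two conditions:

- $p$ is within total variation distance $\eta\alpha/160$ of $f_k(\cdot-\theta)$ for some $k$ and some $\theta\in\Theta$;
- for all $k$ and $\theta'$, the set $\{f_k(\cdot-\theta')>p\}$ is a union of at most $m$ intervals.

Then an $(\epsilon,\delta)$-DP algorithm learns $p$ to total variation distance $(1+m\eta/10)\alpha$ with probability at least $1-\beta$, provided
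$$
n\ge\max\left\{(1+\eta)\frac{\max_ks_k^*}\epsilon,\ \ C\Big(n_0+\frac{\ln K}{\eta^2\alpha\epsilon}\Big)\right\}.
$$

*Proof.* Run Algorithm 1 on pairs $(k,I)$. Each $f_k$ has its own cells, witness and cutoff $\omega$, while $\psi$ and $\perp$ are shared.

Bounds (8) and (9) in the proof of Lemma 3.2 hold for each $k$. Summing them over $k$ multiplies them by $K$. This factor is absorbed because now $\tau\ge12\ln(2K/(\kappa\beta))$. Lemma 3.2 thus holds with both left sides summed over $k$, and the proof of Lemma 3.3 is unchanged.

The proof of Lemma 3.4 shows the following with probability at least $1-\beta$. The chosen pair $(k,I)$ has a point $\theta'\in I$ such that $f_k(\cdot-\theta')-p$ has integral at most $2\gamma$ over every interval. The distance between these two densities is then at most $2m\gamma=m\eta\alpha/10$. Moving $\theta'$ to the midpoint of $I$ adds at most $\alpha$. ∎

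**Corollary 6.2 (Three-Parameter Pareto Laws).** Consider all laws
$$
\Pr[X>t]=\Big(1+\frac{t-\theta}\sigma\Big)^{-a'}\quad(t\ge\theta),\qquad a'\in[a,1],\quad\sigma\in[1,R],\quad\theta\in\mathbb R,
$$
where $R\ge e$. Fix $\alpha,\beta,\epsilon$. Let $a\to0$ with $a\ln(1/\delta)\to x\in(0,\infty)$ and $a\ln\ln R\to0$. The sample complexity of learning this class to total variation distance $\alpha$ under $(\epsilon,\delta)$-DP is
$$
\frac{c_1(\alpha,x)+o(1)}{a\epsilon},
$$
with $c_1$ as in Theorem 4.2(3).

The proof is in Appendix A.

## 7 Conclusion

For a unimodal location family, the concentration function determines the private sample complexity up to a factor $1\pm\eta$ and a remainder that does not depend on the density. Lower envelopes of the shifted densities give the lower bound. Their crossing points limit how many shifts can fit one dataset, and this gives the matching learner. For heavy-tailed laws, the cost comes from the number of scales over which the mass is spread.

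Several questions remain. What is the sharp constant when $\ln(1/\beta)$ is as large as the other terms? Is there a similar threshold for multivariate heavy-tailed laws? Chained packing can be run with other group privacy inequalities: is it also tight for Gaussian differential privacy?

## Appendix A: Missing Proofs

### Proof of Lemma 2.4

Put $p_0=\alpha$. By binomial thinning, $N(p_j)/p_j$ is a martingale as $j$ runs from $J$ down to $0$. For $z>0$, apply Doob's inequality to the submartingale $\exp(z\alpha N(p_j)/p_j)$, whose last term is $e^{zN(\alpha)}$. The probability in question is at most
$$
e^{-z(1+\kappa)n\alpha}\,\mathbb Ee^{zN(\alpha)}\le\exp\big(n\alpha(e^z-1-z(1+\kappa))\big).
$$
Take $z=\ln(1+\kappa)$ and use $(1+\kappa)\ln(1+\kappa)-\kappa\ge\kappa^2/3$. ∎

### Proof of Fact 2.5

By translation, take $\theta=0$ and $\theta'=t$. The function $f(z)-f(z-t)$ is nonnegative for $z<\xi$, nonincreasing on $(\xi,\xi+t)$, and nonpositive for $z>\xi+t$. Its integral over $(-\infty,x]$ is therefore largest at some $x\in[\xi,\xi+t]$, where it equals $\mathrm{TV}(P_0,P_t)$. That integral is also $P_0([x-t,x])$. This proves part 2. It also shows that $Q(t)$ is attained by an interval containing $\xi$.

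The minimum of a unimodal function over an interval is attained at an endpoint. The minimum of two densities has integral one minus their distance. This gives part 3.

Finally, let $\ell(y)$ be the length of the interval $\{f>y\}$, so that $\int_0^\infty\ell(y)\,dy=1$. The corresponding level set of $\min\{f,f(\cdot-t)\}$ has length $\max\{\ell(y)-t,0\}$. Hence
$$
Q(t)=\int_0^\infty\min\{\ell(y),t\}\,dy,
$$
which gives part 1. ∎

### Proof of Lemma 3.2

For every $u\ge0$ we have $\gamma\le\kappa q(u)$. Therefore
$$
\psi\big((1-2\kappa)q(u)\big)\ge\tau+(1-4\kappa)(1-3\kappa)n\epsilon\,q(u)\ge\tau+(1+\kappa)s\,q(u).\tag{7}
$$

*Cells of positive weight.* We claim that $m_X\le4e^v/\kappa$. If $v=L$, there are at most $e^L+1$ cells in all. Otherwise, positive weight implies $d_X(I)<(1-2\kappa)q(v)$, and (2) applies.

In the first case $\omega=0$. In the second, (7) and $sq(v)\ge v+D$ give $\omega\le e^{-\tau-v-D}$. In both cases,
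$$
\omega\,m_X\le\frac4\kappa\,e^{-\tau-D}.\tag{8}
$$

*Steep cells.* By (2), at most $4/\kappa$ steep cells have $d_X(I)<(1-\kappa)q(0)$. Each of them has weight at most $e^{-\psi(\gamma-1/n)}\le e^{1-\tau}$.

To every other steep cell of positive weight, assign the largest integer $j\in[0,v]$ with $d_X(I)\ge(1-\kappa)q(j)$. At most $4e^{j+1}/\kappa$ cells are assigned $j$. This follows from (2) if $j+1\le v$, and from the bound on $m_X$ otherwise. By (7) and $sq(j)\ge j$, each such cell has weight at most $e^{-\tau-(1+\kappa)j}$. Since $\kappa\le1/40$,
$$
\sum_{I\text{ steep for }X}w_X(I)\le\frac{4e}\kappa\,e^{-\tau}\Big(1+\sum_{j\ge0}e^{-\kappa j}\Big)\le\frac{12}{\kappa^2}\,e^{-\tau}.\tag{9}
$$

By (3), $e^{-\tau}\le(\kappa/2)^6w_\perp$. Substituting this into (8) and (9) proves both claims. ∎

### Proof of Theorem 4.2

*The limit laws.* For the Pareto, lognormal and Weibull laws, the limit of $a\ln|X|$ is immediate. Stable laws are unimodal (Yamazato, 1978), and in the symmetric case $|X|^{-a}$ converges in law to $\mathrm{Exp}(1)$ as $a\to0$ (Cressie, 1975).

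A Student variable can be written as $X=Z\sqrt{a/(2V)}\,U^{-1/a}$. Here $Z$ is standard normal, $V$ is gamma with shape $1+a/2$, $U$ is uniform on $[0,1]$, and the three are independent. Hence $a\ln|X|$ converges in law to $-\ln U$.

*The limit of the threshold.* Write $Q_a$ and $q_a$ for the functions at index $a$. Since $Q_a(t)$ is attained by an interval containing the mode,
$$
\Pr[|X|\le t/2]\le Q_a(t)\le\Pr[|X|\le t+|\xi|].
$$
The mode is $e^{-1/a^2}$ for the lognormal law and $0$ for the others. So $Q_a(e^{y/a})\to G(y)$ for every $y$. The convergence is uniform, because these are distribution functions in $y$ and $G$ is continuous.

Since $G$ is strictly increasing near $y_\alpha$, we get $a\ln\Delta\to y_\alpha$. Hence $q_a(u/a)\to G(y_\alpha+u)$ uniformly in $u\ge0$. Both sides are at least $\alpha$, so their ratio also tends to $1$ uniformly.

The number $as^*$ is the value of (1) for the function $q_a(\cdot/a)$, with $aL$ and $aD$ in place of $L$ and $D$. In part 1, $D=\infty$ and $aL\to b-y_\alpha$, so $as^*\to c_0(\alpha,b)$. In part 2, $L=\infty$ and $aD\to x>0$. Every ratio in (1) is then within a factor $1+o(1)$ of its limit, uniformly, so $as^*\to c_1(\alpha,x)$. Both limits are positive, and (5) gives parts 1 and 2.

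*The Pareto and Student laws.* Here $g(u)=G(y_\alpha+u)=1-(1-\alpha)e^{-u}$ is concave, with $g(0)>0$. So $u/g(u)$ is increasing, and
$$
c_0(\alpha,b)=\frac{b-y_\alpha}{1-e^{-b}}.
$$
The function $cg(u)-u$ is concave and positive at $0$. It therefore reaches $x$ before becoming negative exactly when its maximum is at least $x$. That maximum is $c\alpha$ if $(1-\alpha)c\le1$, and $c-1-\ln((1-\alpha)c)$ otherwise. It is continuous and strictly increasing in $c$, which proves part 3.

*The other rows of the table.* Let $h(r)$ be the value of $G'/G$ at $G^{-1}(r)$. Then
$$
c_0(\alpha,b)=\max_{\alpha\le p\le G(b)}\ \frac1p\int_\alpha^p\frac{dr}{r\,h(r)}.
$$
As $r\to0$, $h(r)$ is asymptotic to $\ln(1/r)$, $\sqrt{2\ln(1/r)}$ and $1$ in the stable, lognormal and Weibull cases respectively.

For $p\le\alpha\ln^3(1/\alpha)$, the expression being maximized is uniformly $(1+o(1))\ln(p/\alpha)/(p\,h(\alpha))$. Its maximum over this range is $(1+o(1))/(e\alpha h(\alpha))$. For larger $p$, the integral is at most $b-y_\alpha=O(\ln(1/\alpha))$. The expression is then $O(1/(\alpha\ln^2(1/\alpha)))$, which is of smaller order. ∎

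### Proof of Corollary 5.4

Take $\eta=\frac12$. Since $\epsilon\le\alpha$, the remainder $n_0$ has order $\ln(1/\beta)/(\alpha\epsilon)$. Since $\bar s\le s^*\le2\bar s$, the claimed expression has order $s^*/\epsilon+n_0$. By (5), it remains to show that $n^*=\Omega(n_0)$.

By concavity, $\mathrm{TV}(P_0,P_{3\Delta})\le3\alpha$. Couple the two samples optimally, record by record. By Markov's inequality, they differ in at most $6n\alpha$ records with probability at least $\frac12$. Applying Lemma 2.2 to the event $|\tilde\theta|\le\Delta$ gives
$$
1-\beta\le\tfrac12+e^{6n\alpha\epsilon}(\beta+\delta/\epsilon).
$$
Hence $n\ge\frac1{6\alpha\epsilon}\ln\frac1{5\beta}$. ∎

### Proof of Corollary 6.2

Fix a small $\eta$. For the lower bound, apply Corollary 5.3 to the subfamily with $a'=a$ and $\sigma=1$, at accuracy $\alpha/(1-\eta)$. For the upper bound, we apply Theorem 6.1 at accuracy $\alpha'=\alpha/(1+\eta)$, after checking its hypotheses.

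*The list.* Multiplying $\sigma$ by $e^z$, or dividing $a'$ by $e^z$, with $z\ge0$, gives a density that is pointwise at least $e^{-z}$ times the original. Either change therefore moves the law by at most $z$ in total variation. So a geometric grid of ratio $e^{\eta\alpha'/320}$ in $a'\in[a,1]$ and $\sigma\in[1,R]$ is fine enough. For this grid, $\ln K=o(1/a)$.

*The crossings.* On the common support of two of these densities, the derivative of their log-ratio is an affine function divided by a positive function. So the log-ratio is positive on at most two intervals. Adding the part where only one density is positive, we may take $m=3$. The error in Theorem 6.1 is then at most $(1+3\eta/10)\alpha'\le\alpha$.

*The largest threshold.* Since $B=\infty$, the threshold does not depend on $\sigma$. For $\sigma=1$,
$$
\Delta=(1-\alpha')^{-1/a'}-1,\qquad q(u)=1-(1-\alpha')^{\ln(1+\Delta e^u)/\ln(1+\Delta)}.
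$$
The function $z\mapsto\ln\ln(1+e^z)$ is concave, because its derivative is $(1-e^{-y})/y$ with $y=\ln(1+e^z)$. So the exponent in $q(u)$ is nonincreasing in $\Delta$, and $q(u)$ is nondecreasing in $a'$. By (1), the threshold is largest at $a'=a$.

By Theorem 4.2, $a\epsilon$ times the sample complexity therefore lies between
$$
(1-\eta)\,c_1\Big(\frac\alpha{1-\eta},x\Big)-o(1)\qquad\text{and}\qquad(1+\eta)\,c_1\Big(\frac\alpha{1+\eta},x\Big)+o(1).
$$
The closed form in Theorem 4.2(3) is continuous in $\alpha$. Letting $\eta\to0$ completes the proof. ∎
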